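# Strong consistency of k-parameters clustering with linearly many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gallegos and Ritter proved that k-parameters clustering is strongly consistent when the number of clusters is fixed and is a drop point of the population criterion. We allow the number $g_n$ of available clusters to grow with the sample size, the scale matrices being estimated under the same affine equivariant constraints. The optimal value converges whenever $g_n\to\infty$ and $g_n=o(n)$, and this range cannot be enlarged. If degenerating scales are suboptimal for the population, the parameters converge even for $g_n$ proportional to $n$, and a logarithmic moment then suffices. For fixed $g$ we weaken every assumption of the earlier theorem and cover all Student families. Finally, under mild regularity, we give a necessary and sufficient condition for surplus clusters to disappear. It shows that convergence in the Hausdorff metric can fail without a drop point, even for normal data.

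**Keywords:** Cluster analysis, Classification models, Elliptical models, HDBT constraints, Number of clusters, Strong consistency

## 1 Introduction

The asymptotic theory of partitioning methods goes back largely to Pollard's [14] consistency theorem for k-means. That method measures all distances with one given metric. Scott and Symons [16] and Symons [17] let each cluster have its own scale matrix and weight. In the elliptical version of their model, cluster $j$ has a weight $\pi_j$ and a density $E_{m_j,V_j}$ on $\mathbb R^d$, where

$$E_{m,V}(x)=(\det V)^{-1/2}e^{-\phi(\|x-m\|_V^2)},\qquad \|y\|_V^2=y^{\mathrm T}V^{-1}y,$$

and $\phi$ is a fixed radial function. *k-parameters clustering* with at most $g$ clusters minimizes

$$-\frac1n\sum_{i=1}^n\log\max_{j\le g}\pi_jE_{m_j,V_j}(X_i) \tag{1}$$

under the affine equivariant HDBT constraints

$$V_j\succeq cV_\ell\quad\text{for all }j,\ell, \tag{2}$$

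where $0<c\le1$ is given.

Gallegos and Ritter [5, Theorem 1] extended Pollard's theorem to this method. They assume that hyperplanes are null sets, that $\phi$ is continuous and increasing and grows at least like a positive power, and that $\phi^p(\beta\|X_1\|^2)$ is integrable for some $p>1$ and all $\beta\ge1$. They show that sample and population minimizers exist. They also show that the former approach the latter in the Hausdorff metric if $g$ is a *drop point*, that is, if $g=1$ or the population minimum with $g$ clusters is strictly smaller than that with $g-1$.

Related results restrict either the number of clusters or the scales. García-Escudero et al. [6] treat trimmed normal clustering, and Coretto and Hennig [3] treat elliptical mixtures. Both fix $g$ and use eigenvalue ratio constraints, and [3] also uses an analogue of the drop point assumption. Dumont [4] shows that the classification likelihood selects the number of clusters consistently without a penalty, provided that the sample and parameter spaces are compact and the densities are bounded above and away from zero. Unboundedly many clusters are allowed in Linder's [12] work on variable-rate quantizers and in Rajkowski's [15] work on MAP partitions, but there the metric is given. Blanchard et al. [2] show that k-means with a fixed number of clusters may be inconsistent when the variance is infinite.

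Estimating the scales while the number of clusters grows raises a new difficulty. The constraints (2) allow all scale matrices to degenerate together, at different rates in different directions. For fixed $g$ this makes (1) large. With many clusters it need not, since the gain in the determinants offsets the loss in the weights. A law of large numbers on compact sets of scales is therefore insufficient. We replace it with a comparison of the sampling and population criteria that is valid at all scales simultaneously, Lemma 7.

This leads to our main result, Theorem 2, on consistency with up to linearly many clusters. Example 2 shows that its growth conditions are sharp. Theorem 1 treats fixed $g$ and contains the theorem of [5]. In Section 3 we determine when clusters of vanishing weight actually disappear, Theorem 3.

## 2 Asymptotic behavior

Let $X_1,X_2,\dots$ be i.i.d. with distribution $\mu$ and empirical measures $\mu_n$. We write $\nu(F)$ for $\int F\,d\nu$ and $C$ for constants that may change from line to line. Throughout, $\phi:[0,\infty[\to\mathbb R$ is continuous and weakly increasing, and

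$$\gamma_\phi:=\liminf_{t\to\infty}\frac{2\phi(t)}{\log t}>d. \tag{3}$$

The normalizing constant of $E_{m,V}$ is included in $\phi$. The growth assumption of [5] gives $\gamma_\phi=\infty$. The Student family with $\nu>0$ degrees of freedom has $\gamma_\phi=\nu+d$. Put $\rho(r)=\phi(r^2)$. For every $0<\gamma<\gamma_\phi$,

$$\rho(r)\ge\gamma\log(1+r)-C,\qquad r\ge0. \tag{4}$$

Following [14] and [5], we use sets as parameters. For $1\le g\le\infty$, let $\Theta_g$ consist of all nonempty countable sets $A$ of triples $a=(\pi_a,m_a,V_a)\in\,]0,1]\times\mathbb R^d\times\mathrm{PD}(d)$ that satisfy $|A|\le g$, $\sum_a\pi_a\le1$, and (2). Define

$$t_a=-\log(\pi_aE_{m_a,V_a}),\qquad t_A=\min_{a\in A}t_a,\qquad f_A=e^{-t_A}.$$

The minimum is attained, $t_A$ is bounded below, and $\int f_A\,dx\le1$. Each point $x$ is *assigned* to the first minimizing $a$ in some enumeration of $A$. The points assigned to $a$ form its *cell*. The sampling and population criteria are

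$$\Phi_n(A)=\mu_n(t_A),\qquad \Phi(A)=\mu(t_A).$$

Let $h_g=\inf_{\Theta_g}\Phi$ and let $\mathcal M_g$ be the set of minimizers. If $h_g$ is finite, members of $\mathcal M_g$ have total weight one, since otherwise rescaling the weights would lower $\Phi$.

Call a finite set $A$ *reduced* (at stage $n$) if its weights are multiples of $1/n$ and there are distinct indices $i(a)\le n$ with $\|m_a\|\le\|X_{i(a)}\|$. Every finite $A\in\Theta_g$ can be reduced without increasing $\Phi_n$ and without introducing new scale matrices. To do so, assign the data, delete the unused elements, replace the weights with the relative frequencies, and project each $m_a$ in the norm $\|\cdot\|_{V_a}$ onto the convex hull of its data. By the equality case of the entropy inequality, the weights of a minimizer of $\Phi_n$ are already the relative frequencies.

We say that $A_n\to A$ *componentwise* if every $a\in A$ is the limit of elements $a_n\in A_n$. If $A$ has total weight one, this forces the mixing measures $\sum_{a\in A_n}\pi_a\delta_{(m_a,V_a)}$ to converge weakly to that of $A$. Surplus clusters may be present, but their total weight vanishes.

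**Definition 1** *Let $g_n\le g\le\infty$ be integers with $g_n\to g$. The method is* **strongly consistent along** *$(g_n)$ if $h_g$ is finite, $\mathcal M_g\neq\emptyset$, and, $P$-a.s.,*

*(C1) $\Phi_n$ has a minimizer on $\Theta_{g_n}$ for eventually all $n$;*

*(C2) $\min_{\Theta_{g_n}}\Phi_n\to h_g$;*

*(C3) for any choice of minimizers $A_n^*$, every subsequence has a further subsequence that converges componentwise to a member of $\mathcal M_g$.*

The first two lemmas reduce consistency to control of the scales. Letting mass escape to infinity in this way is a device of Kiefer and Wolfowitz [11].

**Lemma 1** *Let $\nu_n\to\nu$ be weakly convergent probability measures. Let $A_n\in\Theta_g$, $g\le\infty$, have all their scale matrices in one compact subset of $\mathrm{PD}(d)$, and let $\sup_n\nu_n(t_{A_n})<\infty$. Then a subsequence converges componentwise to some $A\in\Theta_g$, and $\nu(t_A)\le\liminf\nu_n(t_{A_n})$ along it.*

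**Proof.** Enumerate $A_n$ by decreasing weights, so that the $j$th element $a_{n,j}$ has weight at most $1/j$. Along a diagonal subsequence, each $j$ falls into one of four cases: $a_{n,j}$ converges to a triple of positive weight, it is eventually absent, its weight tends to zero, or its mean tends to infinity. Let $A$ be the set of limits in the first case. It inherits (2) and the bounds on size and total weight.

In the other cases the contribution of $a_{n,j}$ to $f_{A_n}$ vanishes locally uniformly. All elements with $j>J$ contribute at most $C/J$. Hence $f_{A_n}\to f_A$ locally uniformly, where $f_\emptyset=0$. For each $M$, the functions $t_{A_n}\wedge M$ are uniformly bounded and converge locally uniformly to the continuous function $t_A\wedge M$. Therefore

$$\nu(t_A\wedge M)=\lim\nu_n(t_{A_n}\wedge M)\le\liminf\nu_n(t_{A_n}).$$

Letting $M\to\infty$ gives the inequality and shows that $A\ne\emptyset$. □

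**Lemma 2** *Let $g_n$ and $g$ be as in Definition 1 and let $h_g$ be finite. Assume that, $P$-a.s.,*

*(i) $\limsup_n\inf_{\Theta_{g_n}}\Phi_n\le h_g$;*

*(ii) there are $\varepsilon>0$ and a compact subset of $\mathrm{PD}(d)$ that, for eventually all $n$, contains the scale matrices of all $A\in\Theta_{g_n}$ with $\Phi_n(A)\le h_g+\varepsilon$.*

*Then the method is strongly consistent along $(g_n)$.*

**Proof.** For fixed large $n$, apply Lemma 1 to a minimizing sequence of $\Phi_n$, with all measures equal to $\mu_n$. This gives (C1). Since $\mu_n\to\mu$ weakly a.s., Lemma 1 also applies to any subsequence of $(A_n^*)$. Its limit $A$ satisfies

$$h_g\le\Phi(A)\le\liminf\Phi_n(A_n^*)\le\limsup\Phi_n(A_n^*)\le h_g.$$

The remaining claims follow. □

For finite $g$, the scales are controlled by the following condition on a probability measure $\nu$.

> $(\mathrm F_g)$ For $1\le k\le d$, every union of at most $g$ parallel affine subspaces of codimension $k$ has $\nu$-measure less than $1-k/\gamma_\phi$.

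If $\gamma_\phi=\infty$, it says only that $\nu$ is not supported by $g$ parallel hyperplanes. For one Student component it is the condition of Kent and Tyler [10].

**Lemma 3** *Let $g<\infty$, let $\nu$ satisfy $(\mathrm F_g)$, let $\nu_n\to\nu$ weakly, and let $M\in\mathbb R$. There is a compact subset of $\mathrm{PD}(d)$ that, for eventually all $n$, contains the scale matrices of all $A\in\Theta_g$ with $\nu_n(t_A)\le M$.*

**Proof.** (α) There is $0<w\le1$ such that, for all $n\ge1/w$, all orthogonal projections $\Pi$ of rank $k\geq 1$, and all $m_1,\dots,m_g$,

$$\nu_n\{x:\min_j\|\Pi(x-m_j)\|>w\}\ge k/\gamma_\phi+w. \tag{5}$$

Suppose not. For some $k$ and a sequence $w_l\to0$, we then have violations $n_l,\Pi_l,m_{l,j}$. We may assume that $\Pi_l\to\Pi$ and that each $\Pi_lm_{l,j}$ either tends to infinity or converges to a point $b_j$ in the range of $\Pi$. Given $R,\varepsilon>0$, the complements of the sets in (5) are eventually contained in the closed set

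$$\{\|x\|\ge R\}\cup\{\min_j\|\Pi x-b_j\|\le\varepsilon\}.$$

By the portmanteau theorem, this set has $\nu$-measure at least $1-k/\gamma_\phi$. Letting $R\to\infty$ and $\varepsilon\to0$ contradicts $(\mathrm F_g)$.

(β) Choose a finite $\gamma<\gamma_\phi$ and $\xi>0$ with $\gamma(k/\gamma_\phi+w)\ge k+\xi$ for all $k$. Let $V$ be a scale matrix of $A$ with eigenvalues $\sigma_1^2\le\dots\le\sigma_d^2$. Let $\Pi_k$ project onto the span of its first $k$ eigenvectors. Put $u_k=\log^+(1/\sigma_k)$, $u_{d+1}=0$, and

$$G_k=\{x:\min_a\|\Pi_k(x-m_a)\|>w\}.$$

The sets $G_k$ increase with $k$. On $G_k$, (2) gives $\|x-m_a\|_{V_a}\ge\sqrt c\,w/\sigma_k$ for all $a$. Thus, for all $x$ and $a$,

$$\log(1+\|x-m_a\|_{V_a})\ge\sum_k(u_k-u_{k+1})1_{G_k}(x)+\log(\sqrt c\,w).$$

Moreover, $\frac12\log\det V=\sum_k\log^+\sigma_k-\sum_kk(u_k-u_{k+1})$. From (2), (4), and (5) we obtain

$$\begin{aligned}\nu_n(t_A)&\ge\sum_k\log^+\sigma_k+\sum_k(\gamma\nu_n(G_k)-k)(u_k-u_{k+1})-C\\&\ge\log^+\sigma_d+\xi\log^+(1/\sigma_1)-C.\end{aligned}$$

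This bounds $\sigma_d$ and $1/\sigma_1$. □

We now prepare the case of many clusters. Fix $d<\alpha<\gamma<\min(\gamma_\phi,d+1)$ and put $\theta=\gamma/\alpha-1\in\,]0,1[$. Let $q$ be the probability density proportional to $(1+\|x\|)^{-\alpha}$, and write $q(Q)=\int_Qq\,dx$. Then

$$q(x+y)\ge q(x)(1+\|y\|)^{-\alpha}. \tag{6}$$

For $V\in\mathrm{PD}(d)$, let $G_V\in\Theta_\infty$ consist of the triples $(q(Q),\text{center of }Q,V)$, where $Q$ runs through the sets $V^{1/2}(z+[0,1[^d)$, $z\in\mathbb Z^d$. By (6),

$$f_{G_V}\ge\kappa q\quad\text{if }V\preceq KI_d,\qquad\text{where }\kappa=(1+\sqrt{Kd})^{-\alpha}e^{-\rho(\sqrt d)}. \tag{7}$$

It is essential that $\kappa$ does not depend on the small eigenvalues of $V$. We use two moment conditions, the second of which implies the first:

> (L) $\log(1+\|X_1\|)$ is integrable;
>
> (M) $\phi(\beta\|X_1\|^2)$ is integrable for all $\beta\ge1$.

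**Lemma 4** *Assume (L). Then $h_\infty<\infty$. If $h_\infty>-\infty$, then $\mu$ has a Lebesgue density $f$ and $\log f$ is $\mu$-integrable.*

**Proof.** By (L), $\log q$ is $\mu$-integrable, so the first claim follows from (7). Let $f_s$ be the histogram density of $\mu$ on a grid of cubes $Q$ of side $s\le1$. The triples $(\mu(Q),\text{center of }Q,s^2I_d)$ with $\mu(Q)>0$ show that

$$h_\infty\le\rho(\sqrt d)-\int f_s\log f_s\,dx.$$

By (6), $-\int f_s\log q\,dx\le C$. Hence the Kullback–Leibler divergence of $f_s$ from $q$ is bounded as $s\to0$. The divergence is weakly lower semicontinuous and $f_s\,dx\to\mu$ weakly. Thus $\mu$ has a density $f$ for which $\log(f/q)$ is $\mu$-integrable. □

For $V$ with eigenvalues $\sigma_k^2$, let $V\wedge I_d$ be obtained by truncating the eigenvalues at one, and put

$$v(V)=\prod_k(\sigma_k\wedge1),\qquad \Delta_n(V)=\sum_k\log^+\sigma_k+\log^+\frac1{n\,v(V)}.$$

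A bound on $\Delta_n(V)$ means that the ellipsoid of $V$ has bounded diameter and volume at least of order $1/n$. If $V/2\preceq W\preceq2V$, then $|\Delta_n(V)-\Delta_n(W)|\le d$ by monotonicity of eigenvalues.

Put $b=2e^3/c$. Call a pair $(W,A')$ *admissible* (at stage $n$) if $W\in\mathrm{PD}(d)$ and $A'$ is a nonempty set of triples with $\pi_a\ge1/n$, $\sum_a\pi_a\le1$, and $b^{-1}W\preceq V_a\preceq bW$. The set $A'$ need not satisfy (2). We define $t_{A'}$, $f_{A'}$, and $\Phi_n(A')$ as before.

**Lemma 5** *For every admissible pair there is a positive function $F$ with $\int F\,dx\le2$ and*

$$t_{A'}\ge\theta\Delta_n(W)-(1+\theta)\log(F/q)-C.$$

*The constant $C$ depends neither on $n$ nor on the pair.*

**Proof.** Let $U=W\wedge I_d$ and $v=v(W)$, and define $S\ge0$ by $\sqrt{\det W}=e^Sv$. Let $\Pi$ project onto the eigenspaces of $W$ with eigenvalues less than one. Consider the probability densities

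$$q_a(x)=v^{-1}q\big(U^{-1/2}(x-\Pi m_a)\big).$$

With $r_a=\|x-m_a\|_W$, we have $\|U^{-1/2}(x-\Pi m_a)\|\le r_a+\|x\|$. Hence $q_a\ge v^{-1}(1+r_a)^{-\alpha}q$.

Put $F=q+\sum_a\pi_aq_a$ and $R=F/q\ge1$. Then

$$\pi_a(1+r_a)^{-\alpha}\le vR,\qquad(1+r_a)^{-\alpha}\le(1\wedge nv)R,$$

where the second inequality uses $\pi_a\ge1/n$. Since $\gamma=\alpha(1+\theta)$, (4) yields

$$\pi_aE_{m_a,V_a}\le Ce^{-S}v^{-1}\pi_a(1+r_a)^{-\alpha(1+\theta)}\le Ce^{-S}(1\wedge nv)^\theta R^{1+\theta}.$$

The right-hand side is at most $Ce^{-\theta\Delta_n(W)}R^{1+\theta}$. □

The next lemma shows that a solution with $\delta n$ clusters can be described with a small amount of information per observation. Describing the clusters as an unordered set saves a factor $\log n$. We write $A^\varepsilon$ for $A$ with all scale matrices multiplied by $e^{6\varepsilon}$.

**Lemma 6** *Assume (L) and let $0<\varepsilon,\eta\le1$. There are $\delta>0$ and nonrandom countable families $\mathcal C_n$ of admissible pairs, with lengths $L$ satisfying $\sum_{\mathcal C_n}e^{-L}\le1$, such that the following holds $P$-a.s. for eventually all $n$. For every reduced $A\in\Theta_{\delta n}$ and every scale matrix $V$ of $A$, some $(W,A')\in\mathcal C_n$ satisfies*

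*(a) $V/2\preceq W\preceq2V$;*

*(b) $t_{A'}\le t_A+(2d+1)\varepsilon$ and $t_{A^\varepsilon}\le t_{A'}+(2d+1)\varepsilon$ on $\mathbb R^d$;*

*(c) $L(W,A')\le\eta n(1+\Delta_n(V))$.*

**Proof.** (α) *Perturbing one component.* Choose $0<r_0\le1$ with $\rho(r_0)\le\rho(0)+\varepsilon$. Suppose that

$$e^{2\varepsilon}V_1\preceq V_2\preceq e^{4\varepsilon}V_1,\qquad\|m_1-m_2\|_{V_1}\le\varepsilon r_0. \tag{8}$$

Then

$$\|x-m_2\|_{V_2}\le e^{-\varepsilon}(\|x-m_1\|_{V_1}+\varepsilon r_0)\le\|x-m_1\|_{V_1}\vee r_0,$$

so that $E_{m_2,V_2}\ge e^{-(2d+1)\varepsilon}E_{m_1,V_1}$ everywhere. Relation (8) also holds for the passage from $(m_2,V_2)$ to $(m_1,e^{6\varepsilon}V_1)$. Thus (b) holds whenever $A'$ arises from $A$ by perturbing each element as in (8) and keeping its weight.

(β) *The reference matrix.* For $l\ge1$, let $\mathcal W_l$ be the set of positive definite matrices whose entries are multiples of $4^{-l}/d$ of modulus at most $2\cdot4^l$. Then $|\mathcal W_l|\le(4d\,16^l+1)^{d^2}$. For $W\in\bigcup_l\mathcal W_l$, let $l(W)$ be the least index with $W\in\mathcal W_l$. There is $C_0=C_0(d)$ such that $\sum_We^{-C_0l(W)}\le1$.

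If $4^{-l}I_d\preceq V\preceq4^lI_d$, rounding the entries changes $V$ by at most $4^{-l}/2$ in operator norm. This gives $W\in\mathcal W_l$ with (a). Every $|\log\sigma_k|$ is at most $\Delta_n(V)+\log n$, so we can achieve

$$l(W)\le C(1+\Delta_n(V)+\log n). \tag{9}$$

(γ) *The family.* By compactness, there is a finite set $\mathcal N$ of matrices between $b^{-1}I_d$ and $bI_d$ with the following property. Whenever $\frac c2I_d\preceq N_0\preceq\frac2cI_d$, some $N\in\mathcal N$ satisfies $e^{2\varepsilon}N_0\preceq N\preceq e^{4\varepsilon}N_0$.

Put $\zeta=\varepsilon r_0\sqrt{c/(2d)}$. Given $W$, divide $\mathbb R^d$ into the boxes $Q=\zeta(W\wedge I_d)^{1/2}(y+[0,1[^d)$, $y\in\mathbb Z^d$. They have volume $\zeta^dv(W)$, Euclidean diameter at most one, and $\|\cdot\|_W$-diameter at most $\zeta\sqrt d$. Let $Z_W$ be the set of triples

$$z=(j/n,\ \text{center of }Q,\ W^{1/2}NW^{1/2}),\qquad1\le j\le n,\ N\in\mathcal N,$$

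and put $w_z=q(Q)/(j(j+1)|\mathcal N|)$. Then $\sum_zw_z\le1$.

Let $\mathcal C_n$ consist of all admissible pairs with $W\in\bigcup_l\mathcal W_l$ and $A'\subseteq Z_W$. For $0<\delta<1$ to be chosen, define

$$L(W,A')=C_0l(W)+\delta n+\sum_{z\in A'}\log^+\frac1{\delta nw_z}.$$

We have $\sum_{\mathcal C_n}e^{-L}\le1$ because

$$\sum_{A'}\prod_{z\in A'}\delta nw_z\le\prod_{z\in Z_W}(1+\delta nw_z)\le e^{\delta n}.$$

(δ) *The length.* Given $A$ and $V$, take $W$ from (β). Then $\frac c2W\preceq V_a\preceq\frac2cW$ for all $a\in A$. Each $a$ can therefore be perturbed as in (8) to some $z\in Z_W$ of the same weight, using the box that contains $m_a$. Let $A'$ be the set of these $z$. By (6), $q(Q)\ge2^{-\alpha}\zeta^dv(W)q(m_a)$, and so

$$\log^+\frac1{\delta nw_z}\le C_\varepsilon+\log\frac1\delta+\Delta_n(V)+2\log(1+n\pi_a)+\alpha\log(1+\|m_a\|),$$

where $C_\varepsilon$ does not depend on $\delta$.

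By concavity and $|A|\le\delta n$, we have $\sum_a\log(1+n\pi_a)\le\delta n\log(1+1/\delta)$. Put $Y_i=\log(1+\|X_i\|)$. Since $A$ is reduced,

$$\sum_a\log(1+\|m_a\|)\le n\sqrt\delta+\sum_{i\le n}Y_i1\{Y_i>\delta^{-1/2}\}.$$

Together with (9) and the SLLN, these bounds give

$$L(W,A')/n\le(r(\delta)+o(1))(1+\Delta_n(V)),$$

uniformly in $A$ and $V$. Here $r(\delta)$ is nonrandom and tends to zero with $\delta$, by (L). Choose $\delta$ with $r(\delta)<\eta$. □

We can now compare the two criteria at all scales. The probabilistic step combines code lengths with Markov's inequality, as in Barron and Cover [1].

**Lemma 7** *Assume (L) and $h_\infty>-\infty$, and let $M\in\mathbb R$. There is $K<\infty$ such that, for every $0<\varepsilon\le\frac12$, some $\delta>0$ has the following property $P$-a.s. for eventually all $n$. For every $A\in\Theta_{\delta n}$ with $\Phi_n(A)\le M$, there are a scale matrix $V\preceq KI_d$ of $A$ and a set $B\in\Theta_\infty$ such that $e^{6\varepsilon}V$ is a scale matrix of $B$ and*

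$$\Phi(B)\le\Phi_n(A)+(4d+7)\varepsilon.$$

**Proof.** We may assume that $A$ is reduced. Let $V$ be one of its scale matrices and let $f$ be the density from Lemma 4.

Suppose that a nonrandom positive function $F$ with $\int F\,dx\le2$ is attached to each pair of a family $\mathcal C_n$, and fix $0<\lambda\le1$. Markov's inequality, applied to $\prod_i(F/f)^\lambda(X_i)$, shows that

$$\mu_n\Big(\log\frac Ff\Big)\le\frac1\lambda\log\mu\big((F/f)^\lambda\big)+\frac{L+2\log n}{\lambda n} \tag{10}$$

fails with probability at most $e^{-L}n^{-2}$. By the Borel–Cantelli lemma, a.s., (10) holds for all pairs in $\mathcal C_n$ for eventually all $n$. We use this fact twice.

(α) *A bound on $\Delta_n(V)$.* Apply Lemma 6 with accuracy $1$ in place of $\varepsilon$ and with $\eta=\theta/4$. Attach the functions of Lemma 5 and take $\lambda=1$. Since $\mu_n(\log(f/q))$ converges to a finite constant, (10) eventually gives

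$$\mu_n(\log(F/q))\le C+\tfrac\theta4(1+\Delta_n(V)).$$

By Lemma 5 and $1+\theta\le2$,

$$M+2d+1\ge\Phi_n(A')\ge\tfrac\theta2\Delta_n(V)-C.$$

Hence $\Delta_n(V)\le K_0$ for a nonrandom $K_0$ that does not depend on $\varepsilon$. In particular, $V\preceq KI_d$ with $K=e^{2K_0}$.

(β) *A one-sided uniform law.* Let $\kappa$ be the constant in (7) for the bound $e^3K$. Put

$$J=\log^+\frac f{\varepsilon\kappa q},\qquad\psi_\lambda(y)=\frac{e^{-\lambda y}-1+\lambda y}\lambda.$$

The function $J$ is $\mu$-integrable. For $y\ge0$, $\psi_\lambda(y)$ increases with $y$, is at most $y$, and tends to zero with $\lambda$. We can therefore fix $0<\lambda\le1$ with $\mu(\psi_\lambda(J))+2\lambda\le\varepsilon$. For $y<0$, the exponential series gives $\psi_\lambda(y)\le\lambda e^{-y}$.

Apply Lemma 6 again, now with $\varepsilon$ and $\eta=\lambda\varepsilon/(1+K_0)$. Let $\delta$ be the smaller of the two values obtained. To each pair of the new family attach

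$$F=f_{A'}\vee\varepsilon\kappa q.$$

The function $\ell=\log(f/F)$ satisfies $\ell\le J$ and $\mu(e^{-\ell})\le2$. Thus it is integrable and

$$\frac1\lambda\log\mu(e^{-\lambda\ell})\le\frac{\mu(e^{-\lambda\ell})-1}\lambda=-\mu(\ell)+\mu(\psi_\lambda(\ell))\le-\mu(\ell)+\varepsilon.$$

For the pair associated with $A$, step (α) gives $L/(\lambda n)\le\varepsilon$. Also $\mu_n(\log f)\to\mu(\log f)$. So (10) shows that, eventually and simultaneously for all $A$ under consideration,

$$-\mu(\log F)\le-\mu_n(\log F)+3\varepsilon\le\Phi_n(A')+3\varepsilon\le\Phi_n(A)+(2d+4)\varepsilon. \tag{11}$$

(γ) *The set $B$.* Multiply the weights of $A^\varepsilon$ by $1-\varepsilon$ and those of $G_{e^{6\varepsilon}V}$ by $\varepsilon$, and let $B$ be the union of the two sets. It satisfies (2) with the same constant $c$, so $B\in\Theta_\infty$. Lemma 6(b), (7), and $1-\varepsilon\ge e^{-2\varepsilon}$ give $f_B\ge e^{-(2d+3)\varepsilon}F$. The claim follows from (11). □

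To obtain convergence of the parameters, we must exclude populations for which arbitrarily fine partitions are nearly optimal.

**Definition 2** *Let*

$$h^0=\lim_{u\downarrow0}\ \inf\{\Phi(A):A\in\Theta_\infty\text{ has a scale matrix with an eigenvalue}\le u\}.$$

*We say that $\mu$ has a* **gap** *if $h_\infty<h^0$.*

This condition is affine invariant and concerns only the population. Proposition 1 below provides a way to verify it. We now state the two consistency theorems. In both, $\phi$ is any continuous, weakly increasing function with (3), and $0<c\le1$.

**Theorem 1** *Let $g<\infty$. Assume that $\mu$ satisfies $(\mathrm F_g)$ and that $h_g<\infty$. Then*

*(a) the method is strongly consistent along $g_n=g$;*

*(b) if $g$ is a drop point, then, $P$-a.s., any sequence of minimizers converges to $\mathcal M_g$ in the Hausdorff metric.*

**Proof.** Lemma 3 with $\nu_n=\mu$ shows that $h_g>-\infty$. The SLLN, applied along a minimizing sequence of $\Phi$, gives assumption (i) of Lemma 2. Lemma 3 with $\nu_n=\mu_n$ gives (ii). This proves (a).

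At a drop point, every member of $\mathcal M_g$ has exactly $g$ elements. Componentwise convergence of sets of size at most $g$ to such a set is Hausdorff convergence. □

**Theorem 2** *Assume (L).*

*(a) If (M) holds, $g_n\to\infty$, and $g_n/n\to0$, then, $P$-a.s.,*

$$\inf_{\Theta_{g_n}}\Phi_n\longrightarrow h_\infty=\inf_{g<\infty}h_g\in[-\infty,\infty[.$$

*(b) If $\mu$ has a gap, then there is $\delta>0$ such that the method is strongly consistent along every sequence $(g_n)$ that satisfies $g_n\le\delta n$ for eventually all $n$ and one of the following conditions:*

*(i) $\liminf_ng_n/n>0$;*

*(ii) $g_n\to\infty$ and (M) holds.*

**Proof.** We first show that either (i) or (ii) implies

$$\limsup_n\inf_{\Theta_{g_n}}\Phi_n\le h_\infty\qquad P\text{-a.s.} \tag{12}$$

Let $A=\{a_1,a_2,\dots\}\in\Theta_\infty$ with $\Phi(A)<\infty$. The number of elements of $A$ to which data are assigned is at most $j$ plus the number of data outside the first $j$ cells. Since $j$ is arbitrary, this number is $o(n)$ a.s. Under (i), these elements eventually form a member of $\Theta_{g_n}$, and its criterion is $\Phi_n(A)\to\Phi(A)$.

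Under (M), $t_{a_1}$ is integrable and $t_{\{a_1,\dots,a_j\}}$ decreases to $t_A$. Hence $\Phi(\{a_1,\dots,a_j\})\to\Phi(A)$, and $h_\infty=\inf_{g<\infty}h_g$. Under (ii), we apply the SLLN to these finite sets. In both cases, letting $A$ run through a minimizing sequence proves (12).

(a) If $h_\infty=-\infty$, then (12) is the claim. Otherwise apply Lemma 7 with $M=h_\infty+1$. For each $\varepsilon$ we eventually have $g_n\le\delta n$, and so

$$\liminf_n\inf_{\Theta_{g_n}}\Phi_n\ge h_\infty-(4d+7)\varepsilon.$$

Let $\varepsilon\to0$ along a sequence.

(b) The criterion $\Phi$ is bounded below on the sets whose eigenvalues all exceed a given $u>0$. Since $h^0>-\infty$, it is also bounded below on the other sets if $u$ is small. Thus $h_\infty$ is finite.

Choose $u>0$ and $0<\varepsilon\le\frac12$ such that $\Phi(B)>h_\infty+(4d+8)\varepsilon$ whenever a scale matrix of $B$ has an eigenvalue at most $u$. Take $K$ and $\delta$ from Lemma 7 with $M=h_\infty+1$. A.s., for eventually all $n$, every $A\in\Theta_{\delta n}$ with $\Phi_n(A)\le h_\infty+\varepsilon$ then has a scale matrix $V$ with

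$$e^{-3}uI_d\preceq V\preceq KI_d.$$

By (2), all its scale matrices lie in a fixed compact set. In view of (12), Lemma 2 applies. □

**Remarks 1** (a) Theorem 1 contains [5, Theorem 1], including its bound on the sample size. Indeed, if hyperplanes are $\mu$-null, the data are a.s. in general position. Then $\mu_n$ satisfies $(\mathrm F_g)$ as soon as $n>gd/(1-d/\gamma_\phi)$, and Lemmas 3 and 1, applied to this fixed measure, give a minimizer. For $\gamma_\phi=\infty$ the bound reads $n\ge gd+1$.

(b) An extension to logarithmic radial functions is indicated in [5, Remark 1(g)]. It needs $\gamma_\phi>d(d+1)$ and an additional integral condition on $\mu$. Theorem 1 needs only $\gamma_\phi>d$ and no such condition.

(c) The constants in $(\mathrm F_g)$ are best possible. Assume (M) and $2\phi(t)/\log t\to\gamma_\phi$. Let $g$ parallel affine subspaces of codimension $k$ carry mass $p$, where $p=1$ or $p>1-k/\gamma_\phi$. Put one mean on each, with equal weights and the scale matrix $\sigma^2\Pi+I_d-\Pi$, where $\Pi$ projects onto their normal space. If $p=1$, the criterion is $k\log\sigma+C$. Otherwise it is at most $(k-(1-p)\gamma')\log\sigma+C$ for $\sigma\le1$ and any $\gamma'>\gamma_\phi$. In both cases $h_g=-\infty$.

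(d) We do not know whether a gap is necessary for the conclusion of Theorem 2(b).

For a density $f$ with $\mu$-integrable logarithm, write $\mathrm H(\mu)=-\mu(\log f)$. The entropy inequality gives $\Phi\ge\mathrm H(\mu)$. The following proposition shows that degenerating solutions always exceed this bound by a fixed amount. It is related to the high-resolution loss of quantizers found by Gish and Pierce [7].

**Proposition 1** *There is $\omega>0$, depending only on $\phi$, $d$, and $c$, such that $h^0\ge\mathrm H(\mu)+\omega^2/8$ for every $\mu$ with a density whose logarithm is $\mu$-integrable. In particular, $\mu$ has a gap if $\Phi(A)-\mathrm H(\mu)<\omega^2/8$ for some $A\in\Theta_\infty$.*

**Proof.** Choose $R>1/\sqrt c$ with $\rho(R\sqrt c-1)\ge\rho(1)+\log2$. Let $\omega\le1$ be $e^{-\rho(1+R/\sqrt c)}$ times the volume of the unit ball.

Suppose that $D=\Phi(A)-\mathrm H(\mu)\le\omega^2/8$, and put $Z=\int f_A\,dx$. Then $D+\log Z$ is the divergence of $f$ from $f_A/Z$. Its nonnegativity and Pinsker's inequality give

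$$1-Z\le D,\qquad\|f-f_A\|_1\le\sqrt{2D}+D.$$

Let a scale matrix of $A$ have an eigenvalue $\sigma^2\le u$, and let $y$ be a corresponding eigenvector of length $R\sigma$. By (2), $R\sqrt c\le\|y\|_{V_a}\le R/\sqrt c$ for all $a$. The set $\{x:\|x+y-m_a\|_{V_a}\le1\}$ has $E_{m_a,V_a}$-probability at least $\omega$, and on it $E_{m_a,V_a}(x+y)\ge2E_{m_a,V_a}(x)$. On its intersection with the cell of $a$, we therefore have

$$f_A(x+y)-f_A(x)\ge\pi_aE_{m_a,V_a}(x).$$

Integrating and summing over $a$, we obtain

$$\tfrac12\|f_A(\cdot+y)-f_A\|_1=\int(f_A(x+y)-f_A(x))^+dx\ge Z-(1-\omega)\ge\omega-D.$$

Consequently,

$$\tfrac12\|f(\cdot+y)-f\|_1\ge\omega-2D-\sqrt{2D}\ge\omega/4.$$

Translation is continuous in $L^1$ and $\|y\|\le R\sqrt u$, so this is impossible for small $u$. □

**Example 1** Take the normal or a Student family. Let $f_0=\sum_{a\in A}\pi_aE_{m_a,V_a}$, where $A\in\Theta_k$, $k<\infty$, has total weight one. Since $f_A\le f_0\le kf_A$,

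$$\int f_0\log\frac{f_0}{f_A}\,dx\le k\int(f_0-f_A)\,dx\le k\sum_{a\ne a'}\int E_{m_a,V_a}\wedge E_{m_{a'},V_{a'}}\,dx.$$

The right-hand side is zero for $k=1$ and tends to zero as the means move apart. Hence single components and sufficiently separated mixtures have a gap.

Now contaminate such a mixture with the $d$-variate Cauchy density $f_1$, so that $f=(1-\varepsilon)f_0+\varepsilon f_1$. Note that $f_1\le Cq$. Let $B$ combine $A$ and $G_{V_a}$, for some $a\in A$, in the proportions $1-\varepsilon$ and $\varepsilon$. By (7), $f/f_B\le k+C/\kappa$. Moreover, $\limsup_{\varepsilon\to0}f/f_B\le f_0/f_A$ pointwise. By Fatou's lemma and Proposition 1, the gap persists for small $\varepsilon$. Theorem 2(b)(i) thus gives consistency of the *normal* model for a parent that does not even have a mean. For this parent and model, $h_g=\infty$ for all finite $g$.

**Example 2** This example shows that $o(n)$ cannot be enlarged in Theorem 2(a), and that $\delta$ must depend on $\mu$ in Theorem 2(b). Take the normal family with $d=1$ and $c=1$. Let $\mu$ have a density proportional to $e^{-\tau x^2}$ on $[-\frac12,\frac12]$, where $0<\tau\le1$. Put $\Gamma=\frac12\log(\pi e/6)$, the constant of [7]. As $\tau\to0$, we have $\mathrm H(\mu)=O(\tau^2)$, and the variance is $\frac1{12}-\frac\tau{180}+O(\tau^2)$. Hence $h_1=\Gamma-\tau/30+O(\tau^2)$.

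The conditional variance on a subinterval of length $l$ lies between $e^{-\tau l}l^2/12$ and $e^{\tau l}l^2/12$. Let $A\in\Theta_\infty$ have the common variance $V$. Its cells meet the support in intervals, with lengths $l_a$, probabilities $p_a$, and conditional variances $s_a^2$. Omitting cells of probability zero, we find

$$\begin{aligned}\Phi(A)&\ge\sum_ap_a\Big(-\log\pi_a+\tfrac12\log(2\pi V)+\frac{s_a^2}{2V}\Big)\\&\ge\Gamma+\sum_ap_a\log\frac{l_a}{\pi_a}-\frac\tau2\sum_ap_al_a\ \ge\ \Gamma+\mathrm H(\mu)-\frac\tau2\sum_ap_al_a.\end{aligned}$$

The last step is the entropy inequality. In particular, $h_\infty\ge\Gamma-O(\tau)$. If $V\to0$ while $\Phi(A)$ stays bounded above, the first line forces $\sum p_as_a^2\to0$, and hence $\sum p_al_a\to0$. So $h^0\ge\Gamma+\mathrm H(\mu)>h_1$ for small $\tau$, and $\mu$ has a gap.

Now fix $0<\delta<1$ and divide the support into $g_n=\lfloor\delta n\rfloor$ equal intervals. Give each occupied interval the weight $1/g_n$, its sample mean, and the variance $1/(12g_n^2)$. Let $Y_n$ be $12g_n^2$ times the total within-interval sum of squares. The sampling criterion of this solution is at most $\Gamma-\frac12+Y_n/(2n)$.

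Each interval is empty with probability at most $\exp(-e^{-1/4})<\frac12$, and each occupied interval loses one degree of freedom. Thus $\mathrm EY_n\le e^{\tau/g_n}(n-g_n/2)$. Changing one observation changes $Y_n$ by at most $12$. McDiarmid's inequality [13] gives $P(Y_n-\mathrm EY_n>s)\le e^{-s^2/(72n)}$, and therefore

$$\limsup_n\min_{\Theta_{g_n}}\Phi_n\le\Gamma-\delta/4\qquad P\text{-a.s.}$$

The minima exist by Remark 1(a). If $\tau$ is small relative to $\delta$, this bound is less than $h_\infty$. By Lemma 1, the estimated variance then leaves every compact subset of $]0,\infty[$. Since it is bounded above, it tends to zero. By monotonicity in $g_n$, the conclusion of Theorem 2(a) fails for a suitable $\tau$ whenever $\limsup g_n/n>0$.

## 3 Model selection

Componentwise convergence leaves room for surplus clusters of vanishing weight. They decide both whether the solutions converge in the Hausdorff metric and whether $|A_n^*|$ estimates the number of clusters.

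Small clusters are expensive in (1), because each of their points pays $-\log\pi_a$. Deleting or merging them is the idea behind Dumont's [4] result in the compact case. György et al. [8] found that the tail of the source determines whether an optimal entropy-constrained quantizer is finite. Isolated extreme observations appear in the counterexamples of [15] and [2]. We use these ideas to find the exact condition in the present model.

Throughout this section we are in the situation of Theorem 1, with $g_n=g$, or of Theorem 2(b), with $g=\infty$. By their proofs, the scale matrices of the minimizers $A_n^*$ a.s. eventually lie in a fixed compact set.

**Lemma 8** *Let $T$ be a real function with $\mu(e^T)<\infty$. The following holds $P$-a.s., along any subsequence and for any minimizers. Let $A_n'\neq\emptyset$ arise from $A_n^*$ by deleting elements of total weight $p_n>0$, where $p_n\to0$. If $t_{A_n'}\le(1+\xi_n)T$ with $\xi_n\ge0$, then there are $M_n\to\infty$ such that*

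$$0\le\Phi_n(A_n')-\Phi_n(A_n^*)\le p_n\big(\xi_n\log(1/p_n)-M_n\big).$$

*In particular, $\xi_n\log(1/p_n)\to\infty$.*

**Proof.** Let $I_n$ index the $np_n$ observations assigned to the deleted elements. The other terms of the criterion do not change. For $i\in I_n$, we have $t_{A_n^*}(X_i)\ge\log(1/p_n)-C$. Jensen's inequality gives

$$\frac1n\sum_{i\in I_n}T(X_i)\le p_n\log\frac{\eta_n}{p_n},\qquad\text{where }\eta_n=\frac1n\sum_{i\in I_n}e^{T(X_i)}.$$

For every integer $y\geq1$, we have $\eta_n\le p_ny+\mu_n(e^T1\{e^T>y\})$. The SLLN therefore shows that $\eta_n\to0$. The claim follows with $M_n=(1+\xi_n)\log(1/\eta_n)-C$. □

The exact criterion needs some regularity. Let $\operatorname{dist}$ denote the Hausdorff distance. Call a minimizer $A^*$ of finite size $k$ *regular* if $\rho$ is locally Lipschitz on $[0,\infty[$ and one of the following holds:

> (R1) $(1+r)\rho'(r)$ is essentially bounded.
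>
> (R2) $(1+r)\rho'(r)\le C(1+\rho(r)-\rho(0))$ a.e., and there is $K$ such that $\Phi(A)-\Phi(A^*)\ge e^{-K/\operatorname{dist}(A,A^*)}$ for all $A\in\Theta_k\setminus\{A^*\}$ near $A^*$.

Student families satisfy (R1), whatever the parent. The normal family satisfies the first part of (R2). The second part follows from any polynomial lower bound, so it excludes only extremely flat minima.

**Theorem 3** *(a) If $\exp\phi(\beta\|X_1\|^2)$ is integrable for all $\beta\ge1$, then, $P$-a.s., the limits in (C3) are finite sets and the convergence holds in the Hausdorff metric.*

*(b) Let $\mathcal M_g=\{A^*\}$, where $A^*$ is regular and has size $k<g$. If*

$$\int\frac{\mu(dx)}{\max_{a\in A^*}\pi_aE_{m_a,V_a}(x)}<\infty, \tag{13}$$

*then, $P$-a.s., all minimizers eventually have size $k$ and $\operatorname{dist}(A_n^*,A^*)\to0$. If (13) fails, then, $P$-a.s., there are infinitely many $n$ for which all minimizers have size greater than $k$, and no sequence of minimizers converges to $A^*$ in the Hausdorff metric.*

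**Proof.** (a) Let $A_n^*\to A\in\mathcal M_g$ componentwise along a subsequence, and choose $a_n\in A_n^*$ converging to some $a\in A$. For suitable integers $C$ and $\beta$, we eventually have $t_{a_n}\le T:=C+\phi(\beta\|\cdot\|^2)$. Only countably many such functions $T$ occur, so Lemma 8 holds for all of them simultaneously.

If the smallest weight of $A_n^*$ tended to zero along a further subsequence, deleting its element would contradict Lemma 8 with $\xi_n=0$. So the weights are bounded away from zero, and $A$ is finite. The unmatched elements have vanishing total weight and are therefore eventually absent.

(b) We proceed in three steps.

(α) *Local estimates.* Let $\mathcal U$ be a small neighborhood of $A^*$ in $\Theta_k$. The function $\log(1+\|x-m_a\|_{V_a})$ is locally Lipschitz in $a$, uniformly in $x$. Under (R1), it follows that $|t_A-t_{A^*}|\le1$ on $\mathcal U$, and we put $T=t_{A^*}+1$.

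Under (R2), $\log(1+\rho(r)-\rho(0))$ is a Lipschitz function of $\log(1+r)$. Choose $b_0>0$ so large that, for $a$ near the elements of $A^*$, the function $t_a+b_0$ is the sum of $1+\rho(\|x-m_a\|_{V_a})-\rho(0)$ and a smooth function of $a$ that is at least one. The logarithms of both summands are Lipschitz in $a$, uniformly in $x$. This property passes to sums and minima. With $T=t_{A^*}+b_0\ge1$, we obtain, for $A,A'\in\mathcal U$,

$$t_{A'}+b_0\le(1+C\operatorname{dist}(A,A'))(t_A+b_0),\qquad|t_A-t_{A'}|\le C\operatorname{dist}(A,A')\,T. \tag{14}$$

If, in addition, $T$ has all moments, then

$$\sup_{\mathcal U}|\Phi_n-\Phi|=O(n^{-1/4})\qquad P\text{-a.s.} \tag{15}$$

Indeed, $\mathcal U$ has $n^{-1/4}$-nets of size polynomial in $n$. For every integer $j\geq1$, we have $\mathrm E|\Phi_n(A)-\Phi(A)|^{2j}\le C_jn^{-j}$ uniformly on $\mathcal U$. Markov's inequality with large $j$ and the Borel–Cantelli lemma give (15) on the nets, and (14) extends it to $\mathcal U$.

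In both cases, (13) means $\mu(e^T)<\infty$.

(β) *Sufficiency.* Assume (13). By (C3), the set $A_n'$ of the $k$ heaviest elements of $A_n^*$ satisfies $\varepsilon_n:=\operatorname{dist}(A_n',A^*)\to0$, and the remaining weight $p_n$ tends to zero. Suppose that $p_n>0$, and hence $p_n\ge1/n$, along a subsequence.

Under (R1), this contradicts Lemma 8 with $\xi_n=0$. Under (R2), Lemma 8 applies with $\xi_n=C\varepsilon_n$ and gives $\varepsilon_n\log(1/p_n)\to\infty$. In particular, $\varepsilon_n>0$. On the other hand, (15), $\Phi_n(A_n^*)\le\Phi_n(A^*)$, and Lemma 8 yield

$$e^{-K/\varepsilon_n}\le\Phi(A_n')-\Phi(A^*)\le\Phi_n(A_n')-\Phi_n(A_n^*)+O(n^{-1/4})=O(p_n^{1/4}).$$

Thus $\varepsilon_n\log(1/p_n)\le4K+o(1)$, a contradiction. So $A_n^*=A_n'$ for eventually all $n$.

(γ) *Necessity.* Assume $\mu(e^T)=\infty$. Let $\Omega_0$ be the set of outcomes for which, for eventually all $n$, some minimizer $A_n^*$ has size at most $k$. We show that $\Omega_0$ is a null set. By (C3), a.s. on $\Omega_0$, these minimizers satisfy $\varepsilon_n:=\operatorname{dist}(A_n^*,A^*)\to0$.

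Multiply the weights of $A_n^*$ by $1-1/n$ and add the element $(1/n,X_n,V_a)$ for some $a\in A_n^*$. For large $n$ the new set belongs to $\Theta_{g_n}$. The first $n-1$ observations increase $n\Phi_n$ by at most $-(n-1)\log(1-1/n)\le1$. Optimality of $A_n^*$ therefore implies

$$t_{A_n^*}(X_n)\le\log n+C. \tag{16}$$

We claim that, a.s. on $\Omega_0$,

$$\sup_n\,(T(X_n)-\log n)<\infty. \tag{17}$$

Under (R1), this is immediate from (16). Under (R2), (14) and (16) give $T(X_n)\le(1+C\varepsilon_n)(\log n+C)$, which is eventually at most $2\log n$. If $\mu(e^{T/2})=\infty$, the second Borel–Cantelli lemma already shows that $\Omega_0$ is null. Otherwise (15) holds and gives $\Phi(A_n^*)-\Phi(A^*)=O(n^{-1/4})$. By (R2), $\varepsilon_n=O(1/\log n)$, and (17) follows.

Since $\mu(e^T)=\infty$, the series $\sum_nP(T(X_n)>\log n+j)$ diverges for every integer $j$. By the second Borel–Cantelli lemma, (17) has probability zero. Hence $\Omega_0$ is null.

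Finally, along the indices with $|A_n^*|>k$, the smallest weight tends to zero by (C3). This excludes Hausdorff convergence to $A^*$. □

Condition (13) asks that the tail of the parent be lighter than the fitted one. It fails when the model fits exactly.

**Corollary 1** *Take the normal or a Student family in any dimension, and let $\mu$ have the density $E_{m,V}$. Let $g_n=g\ge2$ be fixed, or let $(g_n)$ be as in Theorem 2(b). Then, $P$-a.s., $A_n^*\to\{(1,m,V)\}$ componentwise but not in the Hausdorff metric, and $|A_n^*|\ge2$ infinitely often.*

**Proof.** The assumptions of Theorem 1 hold, and $\mu$ has a gap by Example 1. As in [5, Example 1], $\Phi(A)\ge\mathrm H(\mu)$, with equality only if $f_A=E_{m,V}$. All components are strictly positive, so $\int f_A\,dx=1$ only for a singleton of weight one. Hence $A^*=\{(1,m,V)\}$ is the only minimizer.

It is regular. The Student case is covered by (R1). In the normal case, the excess criterion of a singleton $\{a\}$ is $-\log\pi_a$ plus a divergence between normal distributions. This is locally bounded below by a positive multiple of the squared distance, so (R2) holds. The integral in (13) equals $\int_{\mathbb R^d}dx=\infty$, and Theorem 3(b) applies. □

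Thus the drop point assumption cannot simply be deleted from the Hausdorff statement of [5]. Componentwise convergence holds without it, and (13) tells when the stronger statement survives. The same distinction matters when $|A_n^*|$ is used to estimate the number of clusters, as is done in cross-entropy clustering [18]: a single extreme observation may form its own cluster although the constraints of Hathaway's [9] type keep all scales comparable.
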